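# Value Of Information And Identification Of Optimal Path-Specific Policies Without Perfect Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

A treatment policy consists of rules, each mapping some of a patient's covariates to a treatment. A path-specific policy applies these rules along chosen causal pathways only. Existing identification theory says when every policy of a given form can be evaluated from observational data. Finding the best policy may require less, because the best policy may ignore some covariates.

If each rule knows everything that earlier rules knew, the covariates that matter can be found by backward induction. Otherwise a rule may need a covariate only to anticipate another rule, or to signal to it. Deciding which covariates can matter in this case is an open problem in the theory of influence diagrams.

In this paper, we solve the problem for rules that read arbitrary sets of covariates. We give a polynomial-time algorithm that selects covariates for each rule. In every model, some optimal policy uses only the selected covariates. In one model, every optimal policy uses all of them.

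From this we derive necessary and sufficient graphical conditions, in the presence of hidden variables, for identifying the optimal value of a path-specific policy and for identifying an optimal policy itself.

## Introduction

The usual reason for evaluating treatment policies is to choose one. Shpitser and Sarkar (2017) introduced path-specific policies in order to optimize one part of a treatment's effect, such as the chemical effect of a drug, with the remainder held at a reference level. Their identification formula combines those for dynamic regimes (Tian 2008) and path-specific effects (Shpitser 2013). It is complete for evaluating an unrestricted class of policies (Shpitser and Sherman 2018). In this theory each rule may read its own set of variables. The accompanying optimization methods, however, give each rule the entire history (see also Nabi, Kanki, and Shpitser 2018).

Whether the optimum is identified depends on which covariates it uses. A covariate is *material* for a rule if, in some model, withholding it lowers the optimal value. Lauritzen and Nilsson (2001) gave a d-separation test for discarding immaterial covariates. Van Merwijk, Carey, and Everitt (2022) proved it complete for *soluble* influence diagrams, those in which backward induction applies. For insoluble diagrams, Lee and Bareinboim (2020) gave a further sufficient condition for immateriality. Carey, Lee, and Evans (2024) proved that some of its requirements are necessary, and left a complete criterion open.

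We give a complete criterion for all single-outcome diagrams, soluble or not, in which rules read covariates rather than other treatments. We then determine exactly when the optimal value, and when an optimal policy, is identified.

### Why Give Up Perfect Recall?

Long-term care is often divided. One clinic starts therapy, another decides on a switch, and each holds part of the record. Guidelines are also commonly written in terms of recent measurements alone.

Such restrictions change what can be learned from data. Suppose one clinic lacks an important measurement and relies on a proxy. The proxy then matters to every other clinic too, since it predicts what the first will do. If the law of the proxy under the policy is not identified, the optimum may not be either. Thus taking information away from a rule can destroy identification.

## Preliminaries

### Graph Theory

Let $\mathcal G$ be a directed acyclic graph (DAG) on observed vertices $\mathbf V$ and hidden vertices $\mathbf H$, where hidden vertices have no parents. Write $V\leftrightarrow V'$ if $V$ and $V'$ share a hidden parent. Every acyclic directed mixed graph arises in this way. The *districts* of $\mathbf T\subseteq\mathbf V$ are the components of the bidirected graph induced on $\mathbf T$.

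### Causal Models Of A DAG

A *model* gives each vertex $V$ a finite state space $\mathfrak X_V$ and a kernel $k_V$, its distribution given its parents. It is *positive* if all kernel entries are positive. We assume structural equations with independent errors. The kernels then determine responses to edge interventions through the edge g-formula (Shpitser and Tchetgen Tchetgen 2016).

### Responses To Path-Specific Policies

Fix treatments $\mathbf A\subseteq\mathbf V$, a childless outcome $Y\in\mathbf V\setminus\mathbf A$, a utility $u:\mathfrak X_Y\to\mathbb R$, and a set $\alpha$ of edges out of treatments. Each treatment $A$ *reads* a set $\mathbf W_A\subseteq\mathbf V\setminus(\mathbf A\cup\{Y\})$ of its predecessors in a topological order. These sets need not be related to each other.

A *policy* $f$ consists of rules $f_A:\mathfrak X_{\mathbf W_A}\to\mathfrak X_A$. Edges in $\alpha$ carry the value chosen by the rule. The other edges out of $A$ carry a fixed reference value. Ordinary regimes are the case where $\alpha$ contains all edges out of treatments.

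The *diagram* is obtained from $\mathcal G$ by deleting the reference edges and replacing the parents of each $A$ by $\mathbf W_A$. Its non-treatment vertices, hidden or observed, are the *chance vertices* $\mathbf C$. The value of a policy is

$$J(f)=\sum_{x\in\mathfrak X_{\mathbf C}}u(x_Y)\prod_{V\in\mathbf C}k_V\big(x_V\mid x,f(x)\big),\tag{1}$$

where each kernel is evaluated at the values its incoming edges carry. Randomized policies are mixtures of deterministic ones, so we consider only the latter.

Reading an earlier treatment together with its inputs is equivalent to reading the inputs alone. Perfect recall is therefore a special case. A possibly noisy record of a treatment is a covariate like any other.

## Identification In Hidden Variable DAGs

For $\mathbf T\subseteq\mathbf V$, give each $V\in\mathbf T$ its own copy $z_V$ of the values of its observed parents, and put

$$Q_{\mathbf T}=\mathbb E_{\mathbf H}\prod_{V\in\mathbf T}k_V(x_V\mid z_V,\mathbf H).$$

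This function factorizes over the districts of $\mathbf T$. Write $q_{\mathbf T}(x)$ for its value when all the $z_V$ are taken from one configuration $x$. In particular, $q_{\mathbf V}=p(\mathbf V)$.

*Intrinsic* sets are defined recursively. The districts of $\mathbf V$ are intrinsic. If $\mathbf S$ is intrinsic and $V\in\mathbf S$ has no child in $\mathbf S$, then the districts of $\mathbf S\setminus\{V\}$ are intrinsic. For intrinsic $\mathbf S$ and positive $p(\mathbf V)$, the kernel $q_{\mathbf S}$ is a function of $p(\mathbf V)$, obtained by fixing $\mathbf V\setminus\mathbf S$ (Tian and Pearl 2002; Richardson et al. 2023).

A set is *recanting* if some treatment has both an edge in $\alpha$ and a reference edge into it (Shpitser 2013). We call a set *good* if it is intrinsic and not recanting.

We say that *the optimal value is identified* if models with the same positive $p(\mathbf V)$ have the same $\max_fJ(f)$. We say that *an optimal policy is identified* if, for each positive $p(\mathbf V)$, some policy is optimal in all models inducing it. Both properties are required for all finite state spaces, reference values and utilities.

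## Material Covariates

A *selection* $E$ specifies a subset $E_A\subseteq\mathbf W_A$ for each treatment. An *$E$-policy* is one in which $f_A$ depends only on $E_A$. Let $\mathcal G_E$ be the diagram with only the edges from $E_A$ kept into each $A$. The following notions depend on $E$.

- A vertex is *live* if it is $Y$ or an ancestor of $Y$ in $\mathcal G_E$. The live chance vertices form the set $\mathbf L$.
- The *scope* of a chance vertex $V$ consists of $V$, its chance parents, and $E_A$ for each treatment $A$ that is its parent in the diagram.
- Two vertices of $\mathbf L$ are *adjacent* if both lie in the scope of one live vertex. For a live treatment $A$, let $\Gamma_A$ be the component of $Y$ in this undirected graph after $\mathbf W_A$ is deleted.
- A *feeder* for a live $A$ is a directed path $V_1\to\dots\to V_k$ in the full diagram, with $k\ge1$, whose vertices are not live and which ends in $\mathbf W_A$. Its first vertex must be either a chance vertex whose scope meets $\Gamma_A$, or a treatment that reads a vertex of $\Gamma_A$.

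Informally, $\Gamma_A$ is what the rule for $A$ would like to know but cannot see. A feeder is an unused route by which news of $\Gamma_A$ could reach it, possibly with the help of other rules.

A selection is *closed* if, for every live treatment $A$:

**(C1)** every vertex of $\mathbf W_A$ adjacent to $\Gamma_A$ belongs to $E_A$;

**(C2)** $A$ has no feeder.

**Theorem 1.** *If $E$ is closed, then in every model some $E$-policy is optimal.*

To build a closed selection, start with every $E_A$ empty and apply the following rules until neither applies.

**Rule 1.** If $Z\in\mathbf W_A$ violates (C1), add $Z$ to $E_A$.

**Rule 2.** Otherwise, take a live $A$ that has a feeder. Choose a feeder with the fewest treatments and, subject to that, the fewest vertices. Add $V_k$ to $E_A$. For each treatment $V_j$ with $j\ge2$, add $V_{j-1}$ to $E_{V_j}$.

Call the result $E^*$. There are at most $\sum_A|\mathbf W_A|$ rounds, each requiring only connectivity and shortest-path computations. Throughout, $E_A$ is empty when $A$ is not live.

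The procedure adds covariates, whereas earlier procedures delete them. This prevents two rules from each keeping a covariate merely because the other does.

### Identification Of Optimal Path-Specific Policies

Now take $E=E^*$, and let $\mathbf Y^*=\mathbf L\cap\mathbf V$. For an $E^*$-policy, (1) becomes

$$J(f)=\sum_{x_{\mathbf Y^*}}u(x_Y)\prod_{\mathbf D}Q_{\mathbf D},\tag{2}$$

where $\mathbf D$ ranges over the districts of $\mathbf Y^*$, and each $z_V$ holds the values carried by the edges into $V$. Call $\mathbf D$ *exposed* if the scope of one of its vertices meets $\Gamma_A$ for some live $A$.

**Theorem 2.**

*(a) If every district of $\mathbf Y^*$ is good, the optimal value is identified. It is the maximum of (2) over $E^*$-policies.*

*(b) If every exposed district is good, an optimal policy is identified. It is found by maximizing (2) over $E^*$-policies with the factors of unexposed districts omitted.*

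The two conditions differ. Consider $A_0\to W\to Y\leftarrow A_1$ with $A_0\leftrightarrow W$, where $A_0\to W$ is a reference edge and $A_1$ reads $W$. The district $\{W\}$ is not intrinsic, but it is not exposed. The best treatment is known for each $w$, although the proportion of patients with each $w$ is not.

## On Completeness

The obstacle to a converse is that optimal policies cannot be computed one rule at a time. We get around it by building a model in stages. Each stage is too weak to disturb the choices forced at earlier stages.

Say that $f$ *reveals* $Z$ at $A$ if $f_A(w)=f_A(w')$ implies $w_Z=w'_Z$. It reveals a selection $E$ if this holds for all $A$ and all $Z\in E_A$.

Fix a treatment $A$ and a child $C$ of $A$ in the diagram. Let $\tau=(\tau_1,\tau_2)$ be a pair of functions with the same arguments as $k_C$, each summing to zero over $x_C$. For a policy $f$, let $\psi(x)\in\mathbb R^2$ be the summand of (1) with $k_C$ replaced by $\tau$, and put

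$$\Delta(w)=\sum_{x:\,x_{\mathbf W_A}=w}\psi(x).$$

To *steer* $A$, choose a finite set $\mathfrak B$ of unit vectors and a small $\eta>0$. Append a coordinate $b\in\mathfrak B$ to the treatment, and replace $k_C$ by $k_C+\eta\langle b,\tau\rangle$. A policy $(f,b)$ in the new model has value

$$J(f)+\eta\sum_w\langle b(w),\Delta(w)\rangle.\tag{3}$$

The rule is thus rewarded for reporting the direction of $\Delta(w)$, as under a proper scoring rule (Savage 1971).

**Lemma 1.** *Take a positive model and $Z\in\mathbf W_A$. Suppose that for every optimal $f$ and all $w,w'$ with $w_Z\ne w'_Z$, $\det(\Delta(w),\Delta(w'))$ is a nonzero polynomial in $(k,u,\tau)$. Then a small perturbation followed by steering gives a positive model in which every optimal policy extends a previously optimal policy and reveals $Z$ at $A$.*

**Theorem 3.** *There is a positive model in which every optimal policy reveals $E^*$. Consequently, $Z$ is material for $A$ if and only if $Z\in E^*_A$, and $E^*$ is the least closed selection.*

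To prove non-identification we need observationally equivalent models close to this particular model. The next lemma supplies them. It draws on the parity constructions of Shpitser and Pearl (2006) and on the perturbations used by Evans (2018).

**Lemma 2.** *Take a positive model in which every observed variable has at least two states. Let $\mathbf D$ be bidirected-connected, and let $\delta=\prod_{V\in\mathbf D}\gamma_V(x_V\mid z_V)$, where each $\gamma_V$ sums to zero over $x_V$. Suppose that $\mathbf D$ is not intrinsic, or that $\delta$ vanishes whenever the $z_V$ agree on common parents.*

*Then for small $|t|$ there is a positive model with the same $p(\mathbf V)$ in which $Q_{\mathbf D}$ is replaced by $Q_{\mathbf D}+t\delta$, and $Q_{\mathbf T}$ is unchanged whenever $\mathbf T\not\supseteq\mathbf D$. Every $Q_{\mathbf T}$ is a polynomial in $t$ and takes its original value at $t=0$.*

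**Theorem 4.** *Both conditions in Theorem 2 are necessary.*

All proofs are in the Appendix.

## Conclusion

We characterized the covariates that can matter to an optimal policy when each rule reads its own set of covariates. This gave complete, polynomial-time criteria for identifying the optimal value and an optimal policy, for total and path-specific effects alike.

Two questions remain. First, as in the known results for soluble diagrams, completeness refers to arbitrary finite state spaces. Our counterexamples may give treatments many levels, and we do not settle the case of binary treatments.

Second, a rule might observe an earlier treatment exactly without observing its inputs. Theorems 1 and 2 extend to this case by inserting a vertex that copies the treatment. Our converses do not, because steering would then open a noiseless channel between rules. That part of the problem of Carey, Lee, and Evans (2024) remains open.

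## Appendix

### Example Derivation

Let $Y$ have parents $A_1,A_2,A_3,M,X_2,X_3$, where $X_2,X_3$ are independent baseline covariates. Add $A_1\to M$, $A_1\to Z$ and $M\leftarrow H\to Z$, with $H$ hidden. The only reference edge is $A_1\to M$, and it carries $a_1'$. The rule for $A_1$ reads nothing. For $i=2,3$, the rule for $A_i$ reads $\{X_i,M,Z\}$. The district $\{M,Z\}$ is recanting, so not every policy can be evaluated.

Initially $Z$ is not live, $\Gamma_{A_2}=\{Y,X_3\}$ and $\Gamma_{A_3}=\{Y,X_2\}$. Rule 1 gives $E_{A_i}=\{X_i,M\}$. The scope $\{Z,H\}$ meets neither set, so there is no feeder and the procedure stops. All districts of $\mathbf Y^*$ are good, and the optimal value is

$$\max_{a_1,f_2,f_3}\ \sum_{x_2,x_3,m}p(x_2)\,p(x_3)\,p(m\mid a_1')\;\mathbb E\big[u(Y)\mid x_2,x_3,m,a_1,f_2(x_2,m),f_3(x_3,m)\big].$$

Now withhold $M$ from $A_3$. Then $H\in\Gamma_{A_3}$, so $Z$ is a feeder for $A_3$. Once added, $Z$ lies in the scope of $Y$, and Rule 1 adds it for $A_2$ as well. The district $\{M,Z\}$ is now exposed. Neither the optimal value nor an optimal policy is identified.

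### Proofs

Consecutive chance vertices on a directed path to $Y$ in $\mathcal G_E$ are adjacent. This has two consequences. First, every live child of $A$ lies in $\Gamma_A$, because no descendant of $A$ is in $\mathbf W_A$. Second, under (C1), every vertex of
$$\mathbf I_A:=\mathbf L\setminus\Gamma_A$$
is an ancestor of $A$, because its path to $Y$ must meet $E_A$.

**Theorem 1.** *A closed selection always contains an optimal policy.*

*Proof:* A *wide policy* gives each live $A$ a rule depending on all of $x_{\mathbf I_A}$. Its value is (1), with the sum and product restricted to $\mathbf L$. We show that any policy is matched by a wide policy, and any wide policy by an $E$-policy.

Given a policy, write each non-live chance vertex as a function of its parents and independent noise. Fix this noise at a value that does not lower $J$. We claim that each live $A$ is now a function of $x_{\mathbf I_A}$, and argue in topological order.

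The live members of $\mathbf W_A$ lie in $\mathbf I_A$. Trace the other members back through non-live vertices. By (C2), they are functions of chance vertices in $\mathbf I_A$ and of earlier live treatments $B$ with $E_B\cap\Gamma_A=\emptyset$. For such a $B$, the connected set $\Gamma_A$ contains $Y$ and, by (C1), avoids the boundary of $\Gamma_B$. Hence $\Gamma_A\subseteq\Gamma_B$, so $\mathbf I_B\subseteq\mathbf I_A$. The claim follows.

Now take a wide policy. We reduce its rules in topological order, adapting the idea of fixing a shared context from Lee and Bareinboim (2020). Suppose each live $B$ before $A$ already depends only on $E_B$. Let $\mathbf K$ be a component of $\mathbf I_A\setminus E_A$, and let $\partial\mathbf K$ be its set of neighbors. By (C1), $\partial\mathbf K\subseteq E_A$.

If the scope of a live $V$ meets $\mathbf K$, it lies in $\mathbf K\cup\partial\mathbf K\subseteq\mathbf I_A$. Then $V$ is an ancestor of $A$, so its treatment parents are already reduced. The product of the kernels of all such $V$ is therefore a function $g(x_{\mathbf K},x_{\partial\mathbf K})\ge0$.

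Multiply $u$ by the remaining kernels and sum over the vertices outside $\mathbf K\cup\partial\mathbf K$. Call the result $h(x_{\mathbf K},x_{\partial\mathbf K})$, so that $J=\sum gh$. The function $h$ depends on $x_{\mathbf K}$ only through unreduced rules. In all of these rules, replace $x_{\mathbf K}$ by the same maximizer of $h(\cdot,x_{\partial\mathbf K})$. This leaves $g$ unchanged and replaces $h$ by its maximum over $x_{\mathbf K}$. So $J$ does not decrease.

The new policy is still wide. An unreduced $B$ has $E_B\cap\mathbf K=\emptyset$, since otherwise the scope of one of its live children would meet $\mathbf K$. So if $\mathbf K$ meets $\mathbf I_B$, connectedness and (C1) give $\mathbf K\cup\partial\mathbf K\subseteq\mathbf I_B$.

Doing this for every component $\mathbf K$ reduces $A$ and leaves earlier rules unchanged. □

**Theorem 2.** *Good districts identify the optimal value, and good exposed districts identify an optimal policy.*

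*Proof:* If $\mathbf D$ is not recanting, its factor in (2) is $q_{\mathbf D}$ evaluated at a single configuration. If $\mathbf D$ is also intrinsic, this factor is identified. Theorem 1 then gives (a).

For (b), let $\mathbf K=\mathbf L\setminus\bigcup_A\Gamma_A$. Vertices of unexposed districts have scopes inside $\mathbf K$, and so have no treatment parents in the diagram. Replace their kernels by uniform ones, and let $J^\circ$ be the resulting value. On $E^*$-policies, $J^\circ$ is a positive constant times the identified objective in (b).

Let $f$ maximize this objective. By the proof of Theorem 1, $f$ maximizes $J^\circ$ over all wide policies. Split the sum as $J^\circ=\sum_{x_{\mathbf K}}J^\circ(\,\cdot\,;x_{\mathbf K})$. Since $\mathbf K\subseteq\mathbf I_A$ for every live $A$, a wide policy may be chosen separately for each $x_{\mathbf K}$. Hence $f$ maximizes every term. The true value is a combination of these terms with nonnegative weights that do not depend on the policy. So $f$ is optimal. □

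The remaining proofs use three elementary facts.

- **Stability.** There are finitely many policies, so a sufficiently small change in their values creates no new optimal policy.
- **Padding.** Append independent noise coordinates to chance vertices, and new coordinates to treatments, all ignored by the old kernels and by $u$. A policy is then optimal exactly when, for each value of the noise, its old coordinates form an optimal policy. This uses the ass umption that rules do not read treatments.
- **Genericity.** Finitely many nonzero polynomials in $(k,u,\tau)$ can be made simultaneously nonzero by an arbitrarily small perturbation. To show that such a polynomial is nonzero, we may evaluate it at a model that is not positive.

**Lemma 1.** *Nonvanishing determinants allow a covariate to be revealed.*

*Proof:* By genericity and stability, assume all the determinants are nonzero. Choose $\mathfrak B$ so fine that, for each relevant $f,w,w'$, no element maximizes both $\langle\cdot,\Delta(w)\rangle$ and $\langle\cdot,\Delta(w')\rangle$. By padding and stability, for small $\eta$ every optimal $(f,b)$ has $f$ optimal. By (3), $b(w)\ne b(w')$. □

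We check the determinants in a *test model*. Suppose that $f$ reveals $E$, and that live chance vertices have at least three states. Take two configurations $x,x'$ of $\mathbf C$, extended by the treatments $f(x),f(x')$. For each live chance vertex $V$, choose a *dead* state different from $x_V$ and $x'_V$.

Define the kernel of $V$ as follows. It allows $x_V$ if its parents are as in $x$, and allows $x'_V$ if its parents are as in $x'$. It is uniform on the allowed values, and returns the dead state if there are none. Unless specified otherwise, a non-live chance vertex is uniform on $\{x_V,x'_V\}$. Put $u=\mathbb I[Y\in\{x_Y,x'_Y\}]$.

For a live child $C$ of $A$ with $x_C\ne x'_C$, let $\tau_1$ be $\mathbb I[C=x_C]-\mathbb I[C\text{ dead}]$ when the parents of $C$ are as in $x$, and zero otherwise. Define $\tau_2$ likewise from $x'$. A *survivor* is a configuration with positive probability under $f$ and with $u=1$.

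**Lemma 3.** *Both $x$ and $x'$ survive. On each live vertex's scope, a survivor agrees with $x$ or with $x'$. Hence the same holds on any connected set on which $x,x'$ differ everywhere. Moreover $\psi\ge0$, with $\psi_1>0$ exactly at survivors having $C=x_C$, and $\psi_2>0$ exactly at survivors having $C=x'_C$.*

*Proof:* The first claim is immediate. Now work backward from $Y$. If a live $V$ is not dead, then $V$ and its parents agree with one of $x,x'$. Since $f$ reveals $E$, so does the whole scope of $V$, and none of its members is dead. This induction reaches every live chance vertex. Adjacent vertices at which $x,x'$ differ must make the same choice. Finally, the induction reaches $C$ using only kernels of its proper descendants, so the negative entries of $\tau$ contribute nothing. □

Call $E$ *forced* if there is a positive model in which non-live vertices have one state, live chance vertices have four states, and every optimal policy reveals $E$.

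**Lemma 4.** *If $E$ is forced and satisfies (C1), the model can be chosen so that each live treatment has at least two states and the optimal policy is unique. That policy is an $E$-policy.*

*Proof:* Pad the live treatments. Let $f$ be optimal and $g\ne f$. Take the last treatment $A$, in topological order, at which they differ, and a configuration $x$ with $f_A(x)\ne g_A(x)$. Choose a directed path from $A$ to $Y$ in $\mathcal G_E$.

Hold the chance vertices off this path at $x$. Let each chance vertex on it take its $x$-value exactly when its predecessor on the path takes its value in $(x,f(x))$. Put $u=\mathbb I[Y=x_Y]$. Then $J(f)=1$. Later rules of $g$ coincide with those of $f$ and reveal their predecessors, so $J(g)=0$.

Thus $J(f)-J(g)$ is a nonzero polynomial, and genericity and stability give uniqueness. In the diagram restricted to live vertices, $E$ is closed, so Theorem 1 gives the last claim. □

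**Theorem 3.** *In some positive model, every optimal policy reveals $E^*$.*

*Proof:* The empty selection is forced. We show that each rule preserves this property.

**Rule 1.** The live set does not change. Let $f$ be optimal, and let $w,w'$ differ at $Z$. Extend them to $x,x'$ differing everywhere on $\Gamma_A$, and steer through a live child of $A$. The set $\Gamma_A\cup\{Z\}$ is connected and contains that child. By Lemma 3, $\Delta(w)$ has signs $(+,0)$ and $\Delta(w')$ has signs $(0,+)$. Apply Lemma 1.

**Rule 2.** Here (C1) holds, so by Lemma 4 we may assume a unique optimal policy $f$, which is an $E$-policy. Write $\Gamma=\Gamma_A$ and $\mathbf I=\mathbf I_A$.

Minimality of the feeder has two consequences. The rule for $A$ reads no feeder vertex except $V_k$. A treatment $V_j$ with $j\ge2$ reads no feeder vertex except $V_{j-1}$, and reads nothing in $\Gamma$.

*Step 1: a generic starting point.* Fix a live child of $A$ for steering. For a function $m$ on $\mathfrak X_{\mathbf L}$, define $\Delta_m(w)$ as $\Delta(w)$ with $\psi$ replaced by $m\psi$. Put
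$$T_m(w)=\det(\Delta(w),\Delta_m(w)).$$
Call $m$ *informative at* $x_{\mathbf I}$ if it is not constant in $x_\Gamma$ there. Two facts hold.

(i) If $m$ depends only on $x_{\mathbf I}$, then $\Delta_m(w)=\bar m\,\Delta(w)$ for some $|\bar m|\le\max|m|$. In particular $T_m=0$. Indeed, by (C1), $\psi$ is a positive function of $x_{\mathbf I}$ times a function of $(x_\Gamma,x_{E_A})$, and $w$ fixes $x_{E_A}$.

(ii) If $m$ is informative at some $x_{\mathbf I}$ extending $w$, then $T_m(w)$ is a nonzero polynomial. To see this, choose $x,x'$ extending $x_{\mathbf I}$ that differ everywhere on $\Gamma$ and have $m(x)\ne m(x')$. They exist because any two configurations of $\Gamma$ differ everywhere from some third one. In the test model they are the only survivors, and
$$T_m(w)=\psi_1(x)\,\psi_2(x')\,\big(m(x')-m(x)\big)\ne0.$$

Perturb the model, keeping $f$ uniquely optimal, so that all the polynomials in (ii) are nonzero for all $m$ with values in $\{0,\pm1,\pm2\}$. In particular, $\Delta(w)\ne0$ for every $w$.

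*Step 2: opening the feeder.* Give each feeder vertex the states $\pm1$. Let each chance vertex $V_j$, $j\ge2$, have conditional mean $\varepsilon V_{j-1}$.

If $V_1$ is a chance vertex, give it conditional mean $\varepsilon\mu$, where $\mu=\pm1$ is a nonconstant function of one vertex of $\Gamma$ in its scope. Its kernel can compute $\mu$ from its parents, because $f$ reveals $E$. If $V_1$ is a treatment, let $\mu$ denote its rule.

Steer $A$ as well. By padding and stability, for small $\varepsilon$ and $\eta$, uniformly in $\mathfrak B$, every optimal policy has live part $f$.

Given $x_{\mathbf I}$, the rule of a treatment $V_j$ with $j\ge2$ is an affine function of $V_{j-1}$, with slope $\beta_j(x_{\mathbf I})\in\{0,\pm1\}$. If the feeder has $r$ chance vertices, then
$$\mathbb E[V_k\mid x_{\mathbf L}]=a(x_{\mathbf I})+\varepsilon^r m(x_{\mathbf L}),\qquad m=\mu\prod_j\beta_j,\qquad |a|\le\varepsilon.$$

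Let $w$ denote the live observations of $A$. By (i), the vector in (3) for the observation $(w,V_k=z)$ is
$$\tfrac12\big[(1+z\bar a)\Delta(w)+z\varepsilon^r\Delta_m(w)\big],\qquad|\bar a|\le\varepsilon.$$

If $\mathfrak B$ were the whole circle, the best gain from steering would be $\eta$ times the sum of the norms of these vectors. In the Taylor expansion, the first-order terms cancel between $z=1$ and $z=-1$. The sum of norms is therefore
$$\sum_w\|\Delta(w)\|+\varepsilon^{2r}\big(\Phi(m)+O(\varepsilon)\big),\qquad\Phi(m)=\sum_w\frac{T_m(w)^2}{2\|\Delta(w)\|^3}.$$
Choose $\varepsilon$ small and then $\mathfrak B$ fine. Every optimal policy then maximizes $\Phi$ over the finitely many attainable $m$.

We claim that a maximizing $m$ is informative at every $x_{\mathbf I}$. Suppose not, and modify the feeder's rules at random. Replace each zero slope by an independent uniform sign. If $V_1$ is a treatment, consider each value of its inputs in $\mathbf I$ at which $\mu$ ignores $\Gamma$. There, replace $\mu$ by an independent sign times a nonconstant $\pm1$-valued function of an input in $\Gamma$.

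The resulting $\tilde m$ is attainable and everywhere informative. Its expectation equals $m$ where $m$ was informative, and zero elsewhere. By (i), $\mathbb E\,T_{\tilde m}=T_m$.

Now flip one of the random signs used at a previously uninformative $x_{\mathbf I}$. This changes $\tilde m$ by a $\{0,\pm2\}$-valued function that is informative there. By (ii), some $T_{\tilde m}(w)$ has positive variance. Hence $\mathbb E\,\Phi(\tilde m)>\Phi(m)$, a contradiction.

So under every optimal policy, all slopes are $\pm1$, and $\mu$ is informative at every $x_{\mathbf I}$.

*Step 3: revealing the new edges.* Let $E'$ be the selection after Rule 2. Pad each chance vertex that becomes live under $E'$ to four states. The conclusion of Step 2 holds for each value of the added noise.

We treat $A$ first, and then the treatments $V_j$, $j\ge2$, in decreasing order of $j$. Let $B$ be the current treatment and $O$ its predecessor on the feeder, with $O=V_k$ when $B=A$. Let $E''$ be $E$ together with the edges already treated. Inductively, every optimal policy reveals $E''$. Also, $B$ is live under $E''$.

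The feeder vertices up to and including $O$ are not live under $E''$. Otherwise a path from one of them to $Y$ would use an added edge. Before the first such edge, it would pass only through chance vertices that are not live under $E$. Splicing it in would give a feeder with fewer treatments.

Let $\mathbf N$ consist of $\Gamma$ and the chance vertices on the feeder after $O$. Under $E''$, this set is connected, avoids $\mathbf W_B$, and contains a child of $B$. We steer through that child.

Fix an optimal policy and observations $w,w'$ of $B$ that differ at $O$. Extend them to $x,x'$ with the following properties. They differ everywhere on $\mathbf N$. They agree at the chance vertices outside $\mathbf W_B\cup\mathbf N$ and off the feeder. Finally, with $\mathbf I$ and the noise as in $x$, the function $\mu$ takes different values at $x_\Gamma$ and $x'_\Gamma$.

Use the test model for $E''$, with special kernels on the initial part of the feeder.

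- Each chance vertex before $O$ copies its incoming sign and has a fixed noise coordinate. For $V_1$, the incoming sign is $\mu$. These kernels define $x$ and $x'$ at those vertices.
- The vertex $O$ is uniform on $\{w_O,w'_O\}$ if its incoming sign is as in $x$. Otherwise it equals $w'_O$.

Both $x$ and $x'$ survive, so Lemma 3 applies. A survivor extending $w$ agrees with $x$ outside $\Gamma$ and off the feeder. On $\mathbf N$, it agrees with $x$ or with $x'$. In the second case $\mu$ is flipped. All slopes are $\pm1$, so the sign reaching $O$ is flipped too, contradicting $O=w_O$.

Thus $\Delta(w)$ has signs $(+,0)$, while $\Delta(w')$ has a positive second coordinate. Lemma 1 reveals $O$ at $B$. Once all the treatments have been handled, $E'$ is forced.

Hence $E^*$ is forced. A policy that reveals $Z$ at $A$ cannot ignore $Z$. The statements about materiality and least closed selections now follow from Theorem 1. □

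**Lemma 2.** *A hidden direction of $Q_{\mathbf D}$ can be varied without changing $p(\mathbf V)$.*

*Proof:* We first describe a basic move. Let $\mathbf S$ be bidirected-connected, and let $\rho=\prod_{V\in\mathbf S}\gamma_V$ be a product of zero-sum functions. Take a spanning tree of $\mathbf S$. For each tree edge, append an independent uniform sign to a hidden parent of both endpoints. Let $\sigma_V$ be the product of the signs on the tree edges at $V$.

For small $s$, replace $k_V$ by $k_V+s_V\sigma_V\gamma_V$, where $\prod_Vs_V=s$ and $|s_V|=|s|^{1/|\mathbf S|}$. The product of the $\sigma_V$ over $\mathbf S$ is one. Over any nonempty proper subset, it has mean zero. So the move adds $s\rho\,Q_{\mathbf T\setminus\mathbf S}$ to $Q_{\mathbf T}$ if $\mathbf T\supseteq\mathbf S$, and leaves every other $Q_{\mathbf T}$ unchanged.

Apply this move to $\mathbf D$ with $s=t$ and $\rho=\delta$. If $\delta$ vanishes whenever the $z_V$ agree, then $q_{\mathbf V}$ is unchanged and we are done.

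Otherwise $\mathbf D$ is not intrinsic. We restore the kernels $q_{\mathbf S}$ of intrinsic sets in order of size. Only sets $\mathbf S\supsetneq\mathbf D$ need attention. Let $e$ be the current error in $q_{\mathbf S}$, and let $\mathbf R$ consist of the vertices with no child in $\mathbf S$.

For $V\in\mathbf R$, summing $q_{\mathbf S}$ over $x_V$ gives $q_{\mathbf S\setminus\{V\}}$. This is a product of kernels that have already been restored, so $\sum_{x_V}e=0$. Therefore $e$ is a linear combination of functions
$$\mathbb I[x_{\mathrm{pa}(\mathbf S)}=c]\prod_{V\in\mathbf R}g_V(x_V),$$
where each $g_V$ sums to zero, and $\mathrm{pa}(\mathbf S)$ is the set of all observed parents of members of $\mathbf S$.

Each of these functions comes from a basic move. Put $\gamma_V=\mathbb I[z_V=c_{\mathrm{pa}(V)}]\,g_V(x_V)$. For $V\notin\mathbf R$, take $g_V=\mathbb I[x_V=c_V]-\mathbb I[x_V=\tilde c_V]$ with $\tilde c_V\ne c_V$. When all arguments come from one configuration, the indicator at a child of $V$ removes the negative term.

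A fixed finite list of moves on $\mathbf S$ thus cancels $e$. These moves affect only supersets of $\mathbf S$. Their coefficients are polynomials in $t$ vanishing at zero, so positivity is kept for small $|t|$. At the end the kernels of all districts of $\mathbf V$ are restored, and with them $p(\mathbf V)$. □

**Theorem 4.** *Both conditions in Theorem 2 are necessary.*

*Proof:* Take the model for $E^*$ from Theorem 3 and Lemma 4, with unique optimal policy $f$. Let $\mathbf D$ be a district of $\mathbf Y^*$ that is not good.

If $\mathbf D$ is exposed, choose $A$ such that a scope in $\mathbf D$ meets $\Gamma_A$. Choose configurations $x,x'$ that differ exactly on $\Gamma_A$, a live child $C$ of $A$, and put $w=x_{\mathbf W_A}$. If $\mathbf D$ is not exposed, take $x=x'$.

Give each live treatment $B$ a reference value other than $f_B(x)$. For $V\in\mathbf D$, let $z_V^\circ$ be the values that its incoming edges from observed parents carry in $(x,f(x))$. Define
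$$\gamma_V=\mathbb I[z_V=z^\circ_V]\,\big(\mathbb I[V=x_V]-\mathbb I[V\text{ dead}]\big),\qquad\delta=\prod_{V\in\mathbf D}\gamma_V.$$
If $\mathbf D$ is recanting, two of these indicators require different values of the same treatment. So $\mathbf D$ and $\delta$ meet the hypothesis of Lemma 2 in either case.

Let $\dot J$ be $J(f)$ with $Q_{\mathbf D}$ replaced by $\delta$. If $\mathbf D$ is exposed and $C\notin\mathbf D$, define $\dot\Delta(w)$ in the same way.

In the test model, only $x$ contributes to these sums. Indeed, the backward induction of Lemma 3 excludes dead states, and $\delta$ pins $\mathbf D$ and the observed parts of its scopes to $x$. The hidden parents of $\mathbf D$ no longer appear. In the exposed case, every other vertex of $\Gamma_A$ is connected within $\Gamma_A$ to a pinned vertex, through scopes of vertices outside $\mathbf D$.

Hence $\dot J>0$. Where $\dot\Delta(w)$ is defined, it has signs $(+,0)$, while $\Delta(w)$ has signs $(+,+)$. By genericity, we may assume that in our positive model $\dot J\ne0$ and, where defined, $\det(\Delta(w),\dot\Delta(w))\ne0$.

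Extend this model to $\mathcal G$. Make the natural treatments uniform, and let kernels ignore reference edges. Give each non-live observed vertex two states with the uniform law, and let all kernels ignore it. By padding, the optimal policies are those with live part $f$.

*The optimal value.* Lemma 2 gives models indexed by $t$ with the same positive $p(\mathbf V)$. The other districts of $\mathbf Y^*$ keep their factors. By stability and (2), the optimal value is $J(f)+t\dot J$ for small $|t|$. It is not identified.

*The optimal policy.* Suppose $\mathbf D$ is exposed. Before applying Lemma 2, we create a tie between two optimal policies $f^+$ and $f^-$ whose values $J_t$ have different derivatives at $t=0$.

If $C\in\mathbf D$, pad $A$ with a sign $b$, and multiply $\gamma_C$ by $b$. The policies $f^\pm=(f,\pm1)$ are optimal, and their derivatives are $\pm\dot J$.

If $C\notin\mathbf D$, steer $A$ with $\mathfrak B=\{n,-n\}$, where $n$ is a unit vector orthogonal to $\Delta(w)$. By (3), for small $\eta$ there are optimal policies $f^\pm$ that read only live vertices and differ only in that $b(w)=\pm n$. Their derivatives differ by $2\eta\langle n,\dot\Delta(w)\rangle\ne0$.

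Suppose that, for arbitrarily small $t>0$, some policy is optimal at both $t$ and $-t$. There are finitely many policies, so a single policy $g$ does this along a sequence $t\to0$. By continuity, $g$ is optimal at zero.

Each polynomial $J_t(g)-J_t(f^\pm)$ then vanishes at zero and is nonnegative at points approaching zero from both sides. Both therefore have derivative zero at zero, contradicting the choice of $f^\pm$. So for small $t>0$, the models at $t$ and $-t$ have the same positive observed law and no optimal policy in common. □
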